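# On Provable Compositional Generalization of Deep Softmax Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence model generalizes compositionally if it is correct on token combinations that never occur in training. Existing guarantees mostly concern additive models, or a single attention block with continuous tokens and no softmax. We treat causal softmax transformers of any depth on discrete tokens, with normalization, analytic activations and rotary position embeddings. Training sequences consist of a run of start tokens followed by phrases from a fixed set. We prove that every risk minimizer is correct on all token sequences if and only if the bag-of-words vectors of the phrases have full rank. This holds for all weights and needs no limit on capacity. For Markov data it means that $2V-1$ of the $V^2$ bigrams can suffice. State space models and recurrent networks need strictly more diversity, and we determine how much. For a fixed transformer architecture with bounded weights, finitely many training sequences suffice. The worst error over all combinations and all lengths is then at most a constant times the training error.

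## 1 Introduction

A language model is trained on a small, highly constrained part of the space of token sequences. Most tuples of tokens never appear next to each other, and some tokens appear only inside one fixed expression. Benchmarks for compositional generalization hold out such combinations on purpose (Lake and Baroni, 2018; Keysers et al., 2020). The basic theoretical question is which training supports determine a model's behavior on the missing combinations.

Ahuja and Mansouri (2024) gave the first guarantees of this kind for common sequence models. Their transformer has one block and no softmax. Its tokens are continuous, and every pair of positions must have full joint support, so no bigram may be missing. They leave softmax attention as a conjecture, and they observe that unrestricted models fail because they can be altered outside the training support.

We find that deep analytic transformers cannot be altered in this way. For the supports studied here, they need exactly as much diversity as a linear bag-of-words model. Our contributions fall into two groups.

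**Hypothesis classes of unlimited capacity**

- A rank condition on the training phrases is necessary and sufficient for compositional generalization of transformers (Theorem 1). The class contains the LLaMA architecture, at every size and every setting of the weights.
- For Markov data started at a token that may repeat, the condition is connectivity of the bipartite graph of seen bigrams (Corollary 1).
- State space models with invertible transitions need the phrases to generate the free group on the vocabulary (Theorem 2). General recurrent networks need to see every sequence.

**Hypothesis classes of limited capacity**

- For a fixed transformer architecture with bounded weights, the error on a finite training set controls the error on every sequence, linearly (Theorem 3). Length and compositional generalization then hold together.
- The guarantee extends to finite samples, label noise and approximately realizable labels (Corollary 2).

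To our knowledge, this is the first necessary and sufficient support condition for compositional generalization of multi-layer softmax transformers. Section 2 reviews related work and Section 3 sets up the problem. Sections 4 and 5 contain the two groups of results. Section 6 states what remains open.

## 2 Related Works

**Compositional generalization.** Dong and Ma (2023) control the extrapolation of additive models through the connectivity of a bipartite graph of seen pairs. Mahajan et al. (2025) show that additive energy models extrapolate to an affine hull of the training combinations. Our conditions are of the same linear type, but our models are not additive. Wiedemer et al. (2023), Lachapelle et al. (2023) and Brady et al. (2025) assume a known composition function or limited interaction between slots. Kong et al. (2026) argue through identifiability of a latent modular structure. Konda (2026) shows that the function computed by a LLaMA-style decoder determines generic weights up to symmetry. We assume no genericity, observe the function only on a restricted support, and do not identify the weights.

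**Length generalization.** Zhou et al. (2024) proposed the RASP-L conjecture, and Huang et al. (2025) formalized it for an idealized learner. Chen et al. (2025), Izzo et al. (2025) and Henry et al. (2026) give quantitative bounds. Yang et al. (2026) prove that no computable bound exists for C-RASP. This literature mainly asks how long training sequences must be. We ask which local patterns can be absent at every length.

**Techniques.** Several ingredients are borrowed. Attention has often been viewed as a function of a weighted collection of tokens (Furuya et al., 2025), and its degeneracy on repeated tokens is known (Barbero et al., 2024). Without position embeddings, our polynomial statistics are combinations of the subword counts of Magnus (1935). Noetherian arguments for the sufficiency of finitely many experiments appear in Sontag (1979). Step 3 of Theorem 3 is a version of a division estimate of Cartan (1944). The new steps are the reduction of deep transformers to polynomial statistics and the uniqueness theorem for these statistics in the presence of rotary phases.

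## 3 Compositional Generalization: Definitions and Framework

Let $\mathcal V$ be a vocabulary of $V$ tokens. Let $\mathcal C$ be a set of nonempty words over $\mathcal V$, called *phrases*. Fix a start token $\bot$, a final token $\diamond$ at which the prediction is read, and a possibly empty word $s\in\mathcal V^*$. The training support and the test set are

$$
\mathcal S=\{\bot^n c_1\cdots c_m\,s\,\diamond:\ n,m\ge0,\ c_i\in\mathcal C\},\qquad
\mathcal T=\{\bot^n v\,\diamond:\ n\ge0,\ v\in\mathcal V^*\}.
$$

In our positive results, $\bot$ and $\diamond$ may be ordinary tokens of $\mathcal V$. In the negative results about $\mathcal S$, they are two distinct tokens outside $\mathcal V$.

**Learning by risk minimization.** Let $f$ be the labeling function and let $\mathbb P$ have support $\mathcal S$. The learner minimizes

$$R(h)=\mathbb E_{w\sim\mathbb P}\,\|h(w)-f(w)\|^2$$

over a hypothesis class $\mathcal H$. If $f\in\mathcal H$, the minimizers are exactly the hypotheses that agree with $f$ on $\mathcal S$.

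**Definition 1 (Compositional generalization).** $\mathcal H$ *generalizes compositionally* from $\mathcal S$ if, for every $f\in\mathcal H$, every minimizer of $R$ agrees with $f$ on $\mathcal T$.

> Which sets of phrases force a given architecture to generalize compositionally?

**Definition 2 (Full rank).** The *count vector* of a word is the vector in $\mathbb R^{\mathcal V}$ that records how often each token occurs. $\mathcal C$ has *full rank* if the count vectors of its phrases span $\mathbb R^{\mathcal V}$.

*Illustrative examples.* Let $a$ be a blank token and $\mathcal C=\{a\}\cup\{y\,a^{100}:y\ne a\}$. Between any two non-blank tokens of a training sequence's phrase part there are at least 100 blanks, and yet $\mathcal C$ has full rank. The set $\{yy:y\in\mathcal V\}$, in which every token is doubled, also has full rank. Finally, full rank is preserved when we add a new token that occurs in just one new phrase.

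## 4 Hypothesis Classes of Unlimited Capacity

### 4.1 Transformers

Write $\mathbb T^r=(\mathbb R/2\pi\mathbb Z)^r$ and fix a frequency vector $\omega\in\mathbb R^r$. The case $r=0$ means no position embeddings.

**Assumption 1.** Each function in $\mathcal H$ maps $x_1\cdots x_t$ to states $h_i=E(x_i)$, applies finitely many layers, and outputs $\rho(h_t)$. In a layer, each head computes

$$
o_i=\frac{\sum_{j\le i}\kappa\big(h_i,h_j,(i-j)\omega\big)\,\nu(h_j)}{\sum_{j\le i}\kappa\big(h_i,h_j,(i-j)\omega\big)},\tag{1}
$$

and the new state is $\Phi(h_i,o_i^{1},\dots,o_i^{H})$. The maps $\kappa:\mathbb R^d\times\mathbb R^d\times\mathbb T^r\to(0,\infty)$, $\nu$, $\Phi$ and $\rho$ are real analytic. They may differ between heads and layers.

We call such a function a *transformer*. Softmax attention with rotary embeddings (Su et al., 2024) is the case $\kappa(h,h',\varphi)=\exp\langle q(h),R(\varphi)k(h')\rangle$, where $R(\varphi)$ is a block rotation. The definition covers residual connections, GELU, SwiGLU, and RMSNorm or LayerNorm with a positive stabilizing constant. It therefore contains LLaMA (Touvron et al., 2023). Taking $\kappa=1$ gives deep sets with mean pooling.

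**Assumption 2.** There are $c,\tau>0$ such that, for every nonzero $m\in\mathbb Z^r$, the number $e^{\mathrm i\langle m,\omega\rangle}$ is transcendental and $|e^{\mathrm i\langle m,\omega\rangle}-1|\ge c|m|^{-\tau}$.

**Lemma 1.** *Assumption 2 holds if the coordinates of $\omega$ are algebraic and linearly independent over $\mathbb Q$.*

The proof is in the Appendix. The standard rotary frequencies $B^{-2j/d}$, with $B$ rational, are algebraic. Take $\omega$ to be a basis of the additive group they generate. Each frequency is then an integer combination of the coordinates of $\omega$, and Lemma 1 applies. In the same way, two models with different bases $B$ share a common $\omega$.

**Theorem 1.** *Let $\mathcal H$ be the class of all transformers, of all depths and widths, with $\omega$ satisfying Assumption 2. Then $\mathcal H$ generalizes compositionally from $\mathcal S$ if and only if $\mathcal C$ has full rank.*

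The idea is that $n$ start tokens dilute the rest of the sequence by a factor of about $1/n$. In the expansion of the output in powers of $1/n$, the $k$th coefficient involves at most $k$ earlier tokens at a time, whatever the depth. Such functions are determined by their values on concatenations of phrases. Analytic continuation then removes the dilution.

#### Quasi-polynomials

A *quasi-polynomial* on $\mathbb Z^k$ is a finite sum

$$Q(i_1,\dots,i_k)=\sum_\gamma i_1^{\gamma_1}\cdots i_k^{\gamma_k}\,g_\gamma(i_1\omega,\dots,i_k\omega),\qquad g_\gamma\in C^\infty\big((\mathbb T^r)^k\big).$$

Let $S_l$ be the operator that replaces $i_l$ by $i_l+1$.

**Lemma 2.** *Under Assumption 2 the following hold.*

*(a) Let $g(\xi,\varphi)$ be smooth in a parameter $\xi$ and in $\varphi\in\mathbb T^r$, with mean $\bar g(\xi)$ over $\varphi$. There is a smooth $G$ such that $g(\xi,\varphi)=\bar g(\xi)+G(\xi,\varphi+\omega)-G(\xi,\varphi)$.*

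*(b) For each $l$, every quasi-polynomial equals $(S_l-1)Q'$ for some quasi-polynomial $Q'$.*

*(c) Let $p\ge1$ and $\beta\in\mathbb Z^k$. If $Q(\beta_1+pn_1,\dots,\beta_k+pn_k)=0$ whenever $0\le n_1<\dots<n_k$, then every $g_\gamma$ is zero.*

*(d) If $D\in\mathbb Z[z]$ and $D(1)\neq0$, then $D(S_l)$ is injective on quasi-polynomials.*

The proof is in the Appendix. We also use Kronecker's theorem: since $e^{\mathrm ip\langle m,\omega\rangle}\ne1$ for $m\neq0$, every tail of the sequence $(np\omega)_{n\ge0}$ is dense in $\mathbb T^r$.

#### Polynomial statistics

For a nonempty word $w=w_1\cdots w_t$, put $z_i=(w_i,i\omega)$. Let $\mathcal P_k$ be the space of functions

$$P(w)=\sum_{j=0}^{k}\ \sum_{1\le i_1<\dots<i_j<t}G_j(z_{i_1},\dots,z_{i_j},z_t),$$

where each $G_j$ is smooth in the phases. We call these functions *polynomial statistics*, and write $P[i]=P(w_1\cdots w_i)$. They have two closure properties.

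- **(P1)** $\mathcal P_k\cdot\mathcal P_l\subseteq\mathcal P_{k+l}$. To see this, split the product according to the order of the indices and the equalities among them.
- **(P2)** If $P\in\mathcal P_k$ and $g$ is smooth, then $w\mapsto\sum_{j\le t}g(z_j,z_t)P[j]$ lies in $\mathcal P_{k+1}$. The terms with $j<t$ gain one summation index, and the term $j=t$ gains none.

**Proposition 1.** *If $\mathcal C$ has full rank, a polynomial statistic that vanishes on $\mathcal C^*s\diamond$ vanishes on $\mathcal V^*\diamond$.*

**Proof.** Let $P\in\mathcal P_k$ vanish on $\mathcal C^*s\diamond$. Fix $b\in\mathcal V$ and put $\mathcal V'=\mathcal V\setminus\{b\}$.

We first put $P$ in a normal form. Expand $P(v\diamond)$ in the indicators $\mathbf 1[v_i=y]$, and substitute $\mathbf 1[v_i=b]=1-\sum_{y\in\mathcal V'}\mathbf 1[v_i=y]$. Some summation indices now carry no indicator. Such an index runs strictly between its neighbors $i_-<i_+$, where $0$ and $t=|v|+1$ serve as the extreme neighbors.

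By Lemma 2(b), the sum over this index is $Q'(\dots,i_+,\dots)-Q'(\dots,i_-+1,\dots)$. This formula is also correct when the range is empty, and it is a quasi-polynomial in the remaining indices. After summing out all such indices we obtain

$$
P(v\diamond)=\sum_{j\le k}\ \sum_{y\in\mathcal V'^{\,j}}\ \sum_{1\le i_1<\dots<i_j<t}\mathbf 1[v_{i_1}\cdots v_{i_j}=y]\;Q_y(i_1,\dots,i_j,t),\tag{2}
$$

with quasi-polynomials $Q_y$. We show that they all vanish.

Choose $V$ phrases with independent count vectors. Replace them by powers, so that they become words $u_1,\dots,u_V\in\mathcal C^*$ of a common length $p$. For $\alpha<V$ and $y\in\mathcal V'$, define

$$M_{\alpha y}(z)=\sum_{i=1}^p\big(\mathbf 1[(u_\alpha)_i=y]-\mathbf 1[(u_V)_i=y]\big)z^i .$$

The differences between the count vectors of $u_\alpha$ and $u_V$ are independent and have coordinate sum zero. They therefore remain independent when the coordinate $b$ is deleted. Hence $D=\det M\in\mathbb Z[z]$ satisfies $D(1)\ne0$.

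Suppose some $Q_y$ is nonzero, and let $j$ be the largest length of such a $y$. Fix $\alpha_1,\dots,\alpha_j<V$ and $0\le n_1<\dots<n_j<n$. For $J\subseteq\{1,\dots,j\}$, let $v_J$ consist of $n$ blocks of length $p$ followed by $s$. Block number $n_l+1$ is $u_{\alpha_l}$ for $l\in J$, and every other block is $u_V$. Each $v_J$ lies in $\mathcal C^*s$, so

$$\sum_J(-1)^{j-|J|}P(v_J\diamond)=0.$$

Insert (2). A tuple of indices that misses block $n_l+1$ contributes equally for $l\in J$ and $l\notin J$, and so it cancels. By the maximality of $j$, the surviving tuples have exactly one index in each of the $j$ chosen blocks. Therefore the quasi-polynomial

$$\sum_{y\in\mathcal V'^{\,j}}M_{\alpha_1y_1}(S_1)\cdots M_{\alpha_jy_j}(S_j)\,Q_y$$

vanishes at $(pn_1,\dots,pn_j,\,pn+|s|+1)$. By Lemma 2(c) it is identically zero, for every $\alpha_1,\dots,\alpha_j$.

The shifts commute. Multiplying by the adjugate of $M(S_l)$ in each slot gives $D(S_1)\cdots D(S_j)Q_y=0$ for all $y$ of length $j$. Lemma 2(d) now gives $Q_y=0$, a contradiction. ∎

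#### From transformers to polynomial statistics

An *analytic family* is a family of transformers of fixed depth and width whose maps $E,\kappa,\nu,\Phi,\rho$ are jointly real analytic in their arguments and in a parameter $\theta$. The next statement allows derivatives in $\theta$ because Section 5 needs them.

**Proposition 2.** *Let $\Delta$ be a finite linear combination of output coordinates of transformers and of their partial derivatives in the parameters of analytic families. Let $L$ be a set of nonempty words, and suppose $\Delta(\bot^nu)=0$ for all $u\in L$ and all large $n$. If every polynomial statistic that vanishes on $L$ vanishes at a word $w$, then $\Delta(\bot^nw)=0$ for all $n\ge0$.*

**Proof.** First consider a single output coordinate $f$ of a transformer, run on $\bot^nw$ for an arbitrary nonempty word $w$.

*Step 1: a continuous version of the number of start tokens.* In each layer the first $n$ positions share one state $h_\bot$, which does not depend on $n$. This follows by induction on the layer, because (1) averages identical values at those positions.

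Apply Lemma 2(a) to $\kappa(h,h_\bot,\varphi)$. We obtain its mean $\bar\kappa(h)$, which is positive and analytic, and a smooth function $G(h,\varphi)$. At the $i$th position of $w$, the total weight on the start tokens is

$$
\sum_{l=0}^{n-1}\kappa\big(h_i,h_\bot,(i+l)\omega\big)=n\bar\kappa(h_i)+G(h_i,i\omega+n\omega)-G(h_i,i\omega).\tag{3}
$$

For $\varepsilon\in\mathbb R$ and $\psi\in\mathbb T^r$, define a modified network on $w$ alone. In every head, replace (1) by

$$
o_i=\frac{Z_i\,\nu(h_\bot)+\varepsilon\sum_{j\le i}\kappa(h_i,h_j,(i-j)\omega)\,\nu(h_j)}{Z_i+\varepsilon\sum_{j\le i}\kappa(h_i,h_j,(i-j)\omega)},\tag{4}
$$

where

$$Z_i=\bar\kappa(h_i)+\varepsilon\big(G(h_i,i\omega+\psi)-G(h_i,i\omega)\big).$$

Call the output $F(w;\varepsilon,\psi)$. All denominators are positive at $\varepsilon=0$. Together with (3), this gives:

**(i)** $F(w;\cdot,\cdot)$ is smooth near $\{0\}\times\mathbb T^r$, and $F(w;1/n,n\omega)=f(\bot^nw)$ for all large $n$.

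*Step 2: the Taylor coefficients.* Let $F_k(w;\psi)$ be the coefficient of $\varepsilon^k$ in the Taylor series of $F$ at $\varepsilon=0$. We claim:

**(ii)** For each $\psi$, the function $F_k(\cdot\,;\psi)$ lies in $\mathcal P_k$.

Let $\mathcal A$ be the set of formal series $\sum_k\varepsilon^kP_k$ with $P_k\in\mathcal P_k$. By (P1) it is a ring. Let $A$ be a vector of such series, with constant term $A_0$, and let $\chi$ be smooth near the values of $A_0$. Taylor's formula gives

$$\chi(A,z_t)=\sum_\gamma\frac{\partial^\gamma\chi(A_0,z_t)}{\gamma!}\,(A-A_0)^\gamma .$$

This lies in $\mathcal A$, because its coefficients $\partial^\gamma\chi(A_0,z_t)$ lie in $\mathcal P_0$.

In the same way, a smooth function $\chi(A[t],A[j],z_t,z_j)$ expands into terms $\varepsilon^{k+l}g(z_j,z_t)P[t]P'[j]$ with $P\in\mathcal P_k$ and $P'\in\mathcal P_l$. By (P1) and (P2),

$$\varepsilon\sum_{j\le t}\chi(A[t],A[j],z_t,z_j)\in\mathcal A .$$

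The embeddings lie in $\mathcal P_0$. Every sum over positions in (4) carries a factor $\varepsilon$, and every denominator has a positive constant term. So each operation of the modified network preserves $\mathcal A$, which proves (ii).

*Step 3: an analytic path back to the original network.* Fix $n\ge0$. For $\lambda\ge0$, run the original network on $\bot^nw$ with one change. At each position of $w$, add $\lambda\bar\kappa(h_i)$ to the denominator of (1) and $\lambda\bar\kappa(h_i)\nu(h_\bot)$ to its numerator. Call the output $f_n(w;\lambda)$. All denominators are positive for $\lambda\ge0$.

At $\psi=n\omega$, equation (3) expresses the difference of the two $G$ terms in $Z_i$ as a finite sum of analytic functions. We conclude:

**(iii)** $f_n(w;\cdot)$ is analytic on $[0,\infty)$, and $f_n(w;0)=f(\bot^nw)$. The function $F(w;\cdot,n\omega)$ is analytic at $0$. For large $\lambda$, $f_n(w;\lambda)=F\big(w;\frac1{n+\lambda},n\omega\big)$.

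In an analytic family, the smooth objects above, including the kernels of the statistics in (ii), are jointly smooth in $\theta$. The analytic objects are jointly analytic in $\theta$. Hence (i)–(iii) pass to parameter derivatives and to linear combinations. From now on $F$, $F_k$ and $f_n$ denote the functions attached to $\Delta$.

*Step 4: conclusion.* Let $u\in L$, and suppose $k$ is least such that $F_k(u;\cdot)\not\equiv0$. By (i), $F(u;1/n,n\omega)=0$ for large $n$. Taylor's theorem, applied uniformly in $\psi$, gives $F_k(u;n\omega)=O(1/n)$. Every tail of $(n\omega)$ is dense, so $F_k(u;\cdot)\equiv0$, a contradiction.

Thus $F_k(\cdot\,;\psi)$ vanishes on $L$ for all $k$ and $\psi$. By (ii) it vanishes at the word $w$ of the statement. By (iii), $F(w;\cdot,n\omega)$ is zero near $0$, so $f_n(w;\lambda)=0$ for large $\lambda$. The identity theorem gives $f_n(w;0)=0$, that is, $\Delta(\bot^nw)=0$. ∎

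**Proof of Theorem 1.** Suppose $\mathcal C$ has full rank and $h=f$ on $\mathcal S$. Apply Proposition 2 to each coordinate of $h-f$, with $L=\mathcal C^*s\diamond$. By Proposition 1, its conclusion holds for every $w\in\mathcal V^*\diamond$. Hence $h=f$ on $\mathcal T$.

Conversely, suppose a nonzero $\mu\in\mathbb R^{\mathcal V}$ is orthogonal to the count vector of every phrase. Put $\mu(\bot)=0$ and $\mu(\diamond)=-\sum_i\mu(s_i)$. One uniform attention head computes $h(x_1\cdots x_t)=\frac1t\sum_i\mu(x_i)$. This agrees with $f=0$ on $\mathcal S$. It is nonzero on $ys\diamond$ whenever $\mu(y)\ne0$. ∎

#### Markov data

Now let the training tokens follow an irreducible Markov chain on $\mathcal V$, with a label at every position. Assume the chain starts at a token $a$ that may follow itself. The *bigram graph* is the bipartite graph on two copies of $\mathcal V$ that joins the left copy of $x$ to the right copy of $y$ when the transition $x\to y$ is possible.

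**Corollary 1.** *Transformers that agree on all finite trajectories of the chain must agree on all sequences if and only if the bigram graph is connected.*

**Proof.** Take $\bot=a$. Let $\mathcal C$ consist of the trajectories whose last token may be followed by $a$. For any token $\diamond$, choose a trajectory $s\diamond$. Every word of $\mathcal S$ is then a trajectory.

Suppose the graph is connected and $\mu$ is orthogonal to the count vectors of all phrases. Let $U(y)$ be the sum of $\mu$ along a trajectory ending in $y$. This is well defined, because two such trajectories can be completed to phrases by the same continuation. Each transition $x\to y$ gives $U(x)=U(y)-\mu(y)$. By connectivity, $U$ and $U-\mu$ equal the same constant, so $\mu=0$. Theorem 1 now applies for every $\diamond$.

Suppose instead that the graph is disconnected. Let $U$ and $U'$ be the indicators of one component on the left and right copies, and put $\mu=U-U'$. Then $\mu(y)=U(y)-U(x)$ for every transition, and in particular $\mu(a)=0$. Also $\mu\ne0$, since otherwise irreducibility would make $U=U'$ constant. The transformer $\mathbf 1[x_t=a]\cdot\frac1t\sum_i\mu(x_i)$ vanishes on all trajectories, by telescoping. It is nonzero on $ya$ when $\mu(y)\neq0$. ∎

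For example, the $2V-1$ bigrams that contain $a$ are enough.

**Role of the assumptions.** Take $\mathcal C=\{a\}\cup\{ya:y\ne a\}$ and $s$ empty. A token $y\ne a$ has frequency at most $1/2$ in training. A ReLU applied to this frequency minus $1/2$ therefore vanishes on $\mathcal S$ but not on $\mathcal T$, so analyticity is needed. Global attention matters too: a head with a window of two tokens, followed by a product, detects an unseen pair of adjacent tokens exactly.

### 4.2 State space models

This result and the next follow quickly from classical facts. We include them for comparison.

**Assumption 3.** $\mathcal H$ consists of all models $h_i=A(x_i)h_{i-1}+B(x_i)$ with output $W(x_t)h_t$. The dimension and the initial state are arbitrary, and every $A(x)$ is invertible.

**Theorem 2.** *Under Assumption 3, with $\mathcal C$ finite, $\mathcal H$ generalizes compositionally from $\mathcal S$ if and only if $\mathcal C$ generates the free group on $\mathcal V$.*

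**Proof.** Stack the states of $h$ and $f$ and append a constant coordinate. The transitions become invertible linear maps, so every element $g$ of the free group has a matrix $A_g$. For fixed $n$, the difference $(h-f)(\bot^nvs\diamond)$ is a linear function of $A_v$. It vanishes on the span of $\{A_v:v\in\mathcal C^*\}$. This span is a unital matrix algebra, so it is closed under inverses by the Cayley–Hamilton theorem. If $\mathcal C$ generates the free group, the span contains $A_{vs^{-1}}$ for every word $v$. Hence $h=f$ on $\mathcal T$.

Otherwise some token $y$ lies outside $\langle\mathcal C\rangle$. By Hall (1949), a finitely generated subgroup of a free group is an intersection of subgroups of finite index. So some subgroup $H$ of finite index contains $\mathcal C$ but not $y$. Let the tokens permute the right cosets of $H$, with $\bot$ and $\diamond$ acting trivially. Start at $H$, and output $0$ at the coset $Hs$ and $1$ elsewhere. This model vanishes on $\mathcal S$ but not on $ys\diamond$. ∎

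### 4.3 Recurrent neural networks

Suppose $\mathcal H$ contains the indicator of every regular language. This is true of ReLU recurrent networks, and of the models above once singular transitions are allowed. For finite $\mathcal C$, the indicator of $\mathcal T\setminus\mathcal S$ then lies in $\mathcal H$ and agrees with $0$ on $\mathcal S$. So $\mathcal H$ generalizes compositionally only when $\mathcal S=\mathcal T$.

For finite $\mathcal C$ and empty $s$, we obtain a strict hierarchy. Each example in the table fails the conditions in the rows below it.

| Architecture | The phrases must generate | Example on $\{a,b\}$ |
|---|---|---|
| Transformers | the vector space $\mathbb R^{\mathcal V}$ | $\{aa,bb\}$ |
| Invertible state space models | the free group on $\mathcal V$ | $\{a,ab\}$ |
| General recurrent networks | the free monoid on $\mathcal V$ | $\{a,b\}$ |

## 5 Hypothesis Classes of Limited Capacity

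Theorem 1 uses training sequences of unbounded length. Without a capacity limit this is unavoidable. A uniform head computes the frequency $1/t$ of $\diamond$, and a nonzero polynomial in it can vanish for all $t\le T$. We now fix the architecture.

### 5.1 Finite training sets

**Theorem 3.** *Let $\{h_\theta\}$ be an analytic family of transformers satisfying Assumption 2, let $\Theta$ be a compact set of parameters, and let $\mathcal C$ have full rank. There are a finite set $\mathcal S_0\subset\mathcal S$ and a constant $K$ such that, for all $\theta,\theta'\in\Theta$,*

$$\sup_{w\in\mathcal T}\|h_\theta(w)-h_{\theta'}(w)\|\le K\max_{w\in\mathcal S_0}\|h_\theta(w)-h_{\theta'}(w)\| .$$

**Proof.** We may treat each output coordinate separately. Put $\eta=(\theta,\theta')$ and $\Delta_w(\eta)=h_\theta(w)-h_{\theta'}(w)$. By compactness, it is enough to prove the inequality near each $\eta_0\in\Theta\times\Theta$.

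*Step 1: all $\Delta_w$ are holomorphic and uniformly bounded on one complex ball $U$ around $\eta_0$.* At $\eta_0$, the states of a given layer lie in a compact set that does not depend on the input, because attention takes convex combinations. We show the following by induction on the layer. For every $\delta>0$ there is a complex neighborhood of $\eta_0$ on which all states, for all inputs, are holomorphic and within $\delta$ of their values at $\eta_0$.

This is clear for the embeddings. The maps of the next layer extend holomorphically to neighborhoods of the relevant compact sets, and $\kappa$ is bounded below on those sets. Given $\delta'<1/2$, we can shrink the neighborhood so that each value changes by at most $\delta'$ and each attention weight is multiplied by a factor within $\delta'$ of $1$. The original weights are positive, so their sum is also multiplied by a factor within $\delta'$ of $1$. The average (1) is therefore holomorphic and changes by $O(\delta')$, however many terms it has. Uniform continuity of $\Phi$ completes the induction, and that of $\rho$ gives the claim.

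*Step 2: the training sequences generate the whole ideal.* The ring $\mathcal O$ of holomorphic germs at $\eta_0$ is a Noetherian local ring (Gunning and Rossi, 1965). Let $\mathfrak m$ be its maximal ideal. The ideal $I$ generated by $\{\Delta_w:w\in\mathcal S\}$ is already generated by the $\Delta_w$ with $w$ in some finite set $\mathcal S_0$. Krull's intersection theorem gives $I=\bigcap_N(I+\mathfrak m^N)$.

Let $\ell$ be a linear functional on $\mathcal O$ that vanishes on $I+\mathfrak m^N$. It is a finite combination of partial derivatives at $\eta_0$. The function $w\mapsto\ell(\Delta_w)$ vanishes on $\mathcal S$. Propositions 1 and 2, applied to its real and imaginary parts, show that it vanishes on $\mathcal T$. Since $\ell$ and $N$ were arbitrary, $\Delta_w\in I$ for every $w\in\mathcal T$.

*Step 3: a uniform constant.* Let $X$ be the space of bounded holomorphic functions on $U$ whose germ lies in $I$, with the supremum norm. It is cut out by the continuous functionals $\ell$ of Step 2, so it is a Banach space. Put $D(\eta)=\max_{w\in\mathcal S_0}|\Delta_w(\eta)|$ and

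$$X_N=\{g\in X:\ |g(\eta)|\le N\,D(\eta)\ \text{ for all }\eta\in U\text{ with }|\eta-\eta_0|\le1/N\}.$$

These sets are closed, convex and symmetric. They cover $X$, since each $g\in X$ is locally a holomorphic combination of the generators of $I$. By Baire's theorem, some $X_N$ contains a ball around $0$. Hence $|g|\le K_0\|g\|_\infty D$ on a fixed neighborhood of $\eta_0$, for all $g\in X$. By Steps 1 and 2, the functions $\Delta_w$ with $w\in\mathcal T$ form a bounded subset of $X$. This proves the inequality near $\eta_0$. ∎

In particular, take $\mathcal H=\{h_\theta:\theta\in\Theta\}$ and $f\in\mathcal H$. Suppose the training distribution gives probability at least $p_0>0$ to each word of $\mathcal S_0$. Then the risk of any $h\in\mathcal H$ under any test distribution on $\mathcal T$ is at most $K^2R(h)/p_0$. The test distribution may contain both new combinations and new lengths.

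### 5.2 Finite samples and approximate realizability

**Corollary 2.** *In the setting of Theorem 3, let $\mathbb P$ be supported on $M$ words of $\mathcal S$, and let it give probability at least $p_0$ to each word of $\mathcal S_0$. Suppose $\sup_{\mathcal T}\|f-h_{\theta^*}\|\le\delta$ for some $\theta^*\in\Theta$. Draw $N$ independent examples whose labels have conditional mean $f(w)$ and total conditional variance at most $\sigma^2$. With probability at least $1-\beta-|\mathcal S_0|e^{-Np_0/8}$, every empirical risk minimizer $\hat h$ over $\Theta$ satisfies*

$$\sup_{w\in\mathcal T}\|\hat h(w)-f(w)\|\le\delta+2K\sqrt{2/p_0}\,\Big(\delta+\sigma\sqrt{M/(\beta N)}\Big).$$

**Proof.** Let $\bar y(w)$ be the average label of $w$, and let $\|\cdot\|_N$ be the empirical $L^2$ norm. The minimizer $\hat h$ also minimizes $\|h-\bar y\|_N$, so

$$\|\hat h-h_{\theta^*}\|_N\le2\|h_{\theta^*}-\bar y\|_N\le2\delta+2\|f-\bar y\|_N .$$

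We have $\mathbb E\|f-\bar y\|_N^2\le\sigma^2M/N$. By Markov's inequality, $\|f-\bar y\|_N\le\sigma\sqrt{M/(\beta N)}$ except with probability $\beta$. By the Chernoff bound, every word of $\mathcal S_0$ has empirical frequency at least $p_0/2$, except with probability $|\mathcal S_0|e^{-Np_0/8}$. In that case $\max_{\mathcal S_0}\|\hat h-h_{\theta^*}\|\le\sqrt{2/p_0}\,\|\hat h-h_{\theta^*}\|_N$. Theorem 3 and the triangle inequality finish the proof. ∎

## 6 Discussion and limitations

For the supports studied here, depth, width and softmax attention add nothing to the diversity that compositional generalization requires. Tokens need not be seen next to each other. They must still occur together somewhere, since otherwise the product of their frequencies vanishes in training.

The guarantees assume exact real arithmetic and real-valued labels, such as logits or next-token probabilities. They do not cover agreement in the predicted class alone. They also exclude ReLU, windowed attention and absolute position embeddings. Most importantly, we do not bound $K$ or the lengths in $\mathcal S_0$. Both may be very large when attention is sharp, so our results are consistent with failures observed at small but nonzero training loss.

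Two questions remain.

a) **Question 1:** The proof needs training sequences that begin with runs of one token. Does Theorem 1 hold for standard activations when the start token occurs exactly once?

b) **Question 2:** How do $K$ and $\mathcal S_0$ depend on the depth, the weight norms and the conditioning of the count vectors?

## Appendix

### A.1 Proof of Lemma 1

For $m\ne0$, the number $\alpha=\langle m,\omega\rangle$ is algebraic and nonzero. So $e^{\mathrm i\alpha}$ is transcendental by the Hermite–Lindemann theorem.

For the lower bound we use a theorem of Mahler (1932). For every $D$ there are $c_D,\tau_D>0$ such that $|P(\pi)|\ge c_DH^{-\tau_D}$ for every nonzero integer polynomial $P$ of degree at most $D$ and height at most $H$.

Let $D$ be the degree of $\mathbb Q(\omega)$, and choose an integer $q\geq1$ such that the coordinates of $q\omega$ are algebraic integers. Let $k$ be an integer nearest to $\alpha/2\pi$, so that $k=O(|m|)$. Consider

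$$P(X)=\prod_\sigma q\,\big(\sigma(\alpha)-2kX\big),$$

where $\sigma$ runs over the embeddings of $\mathbb Q(\omega)$ in $\mathbb C$. This polynomial has integer coefficients and height $O(|m|^D)$, and $P(0)\ne0$. At $X=\pi$ each factor is $O(|m|)$. Mahler's bound therefore gives $|\alpha-2\pi k|\ge c|m|^{-\tau}$ for suitable $c$ and $\tau$. Finally, $|e^{\mathrm i\alpha}-1|\ge\frac2\pi|\alpha-2\pi k|$. ∎

### A.2 Proof of Lemma 2

(a) Let $\hat g_m(\xi)$ be the Fourier coefficients of $g$, and put

$$G(\xi,\varphi)=\sum_{m\ne0}\frac{\hat g_m(\xi)\,e^{\mathrm i\langle m,\varphi\rangle}}{e^{\mathrm i\langle m,\omega\rangle}-1}.$$

The coefficients $\hat g_m$ and their derivatives decay faster than any power of $|m|$, locally uniformly in $\xi$. By Assumption 2 the series converges with all its derivatives. Its sum is real and satisfies the required equation.

(b) Induct on the degree in $i_l$, treating the other variables as parameters. Consider a term $i_l^\gamma g(i_l\omega)$ and apply (a) to $g$. The part $i_l^\gamma\bar g$ is the difference of a polynomial in $i_l$. For the other part,

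$$(S_l-1)\big(i_l^\gamma G(i_l\omega)\big)=i_l^\gamma\big(g(i_l\omega)-\bar g\big)+\big((i_l+1)^\gamma-i_l^\gamma\big)\,G(i_l\omega+\omega).$$

The last term has lower degree in $i_l$, and it is zero when $\gamma=0$.

(c) Induct on $k$, the case $k=0$ being trivial. Fix $n_1<\dots<n_{k-1}$ and write $Q=\sum_j i_k^{\,j}\,a_j(i_k\omega)$ with continuous $a_j$. Suppose some $a_j$ is nonzero, and take the largest such $j$. Dividing by $i_k^{\,j}$ shows that $a_j((\beta_k+pn_k)\omega)\to0$ as $n_k\to\infty$. Every tail of this orbit is dense, so $a_j\equiv0$, a contradiction.

Thus $a_j(\varphi)=0$ for all $j$ and $\varphi$. For fixed $j$ and $\varphi$, the value $a_j(\varphi)$ is a quasi-polynomial in the first $k-1$ variables, and the induction hypothesis applies to it.

(d) Let $Q\ne0$. Choose a monomial of maximal degree in $i_l$ whose coefficient $g$ is nonzero. In $D(S_l)Q$, the coefficient of the same monomial has Fourier coefficients

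$$D\big(e^{\mathrm i\langle m_l,\omega\rangle}\big)\,\hat g(m_1,\dots,m_k).$$

For $m_l=0$ the multiplier is $D(1)\ne0$. For $m_l\ne0$ it is the value of a nonzero integer polynomial at a transcendental number. So this coefficient is nonzero, and $D(S_l)Q\ne0$ by (c). ∎
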